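\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Robustness Bounds for Partitioned Quantum Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum classifier that is spread over several processors can be attacked wherever a state passes from one processor to the next. Kananian and Jacobsen modeled such attacks by unitary gates placed between the layers of the circuit, and bounded the resulting change in confidence, both for a fixed input and for a Haar-random one. We give a short, self-contained proof of both bounds. The change is first written as a sum of expectation values of traceless observables, one per gate, in states of the unattacked circuit. For a random input, a single diagonalization then controls each term. The argument also improves the probabilistic bound: for a $d$-qubit classifier that reads out one qubit, the bound on the failure probability drops by a factor of $2^{d+1}$.
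\end{abstract}

\section{Introduction}
\label{sec:intro}

Like their classical counterparts, quantum machine learning models can be misled by small, deliberately chosen perturbations \citep{lu2020,liu2020}. Provable limits on what such perturbations can achieve have therefore become a standard goal in the study of quantum classifiers \citep{liao2021,dowling2024}.

Small devices add a further concern. A circuit too large for one processor may be split among several, by wire cutting \citep{peng2020} or by state teleportation \citep{bennett1993}. \citet{kananian2025} observed that a participant who perturbs the states at a cut in effect inserts a gate into the middle of the circuit. They proved two theorems on the confidence shift that such gates can cause. Their Theorem~6.1 is a worst-case bound. Their main technical result, Theorem~6.3, is a probabilistic bound for random inputs.

This paper simplifies the proof of the probabilistic bound, and obtains the worst-case bound on the way. The original proof averages first. It computes the mean of the shift, expands the variance into three terms, evaluates each by the two-fold Haar twirl, and recombines them into a Hilbert--Schmidt distance between two evolved measurement operators. It then removes the gates from this distance by induction, using the Hilbert--Schmidt contractivity of unital channels at each step.

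We separate the gates before averaging. Everything that follows a given gate $\hat U$ is merely a measurement, described by some operator $0\le A\le I$. The gate therefore contributes the expectation value of $A-\hat U^\dagger A\hat U$. This observable is automatically traceless, and it is small when $\hat U$ is near the identity. In a suitable basis its expectation value is a linear function of a random probability vector, and the mean square of that function takes one line to compute. The twirl formula, the separate mean calculation, the recombination of the variance, the appeal to a contractivity theorem, and the induction are then not needed.

In Section~\ref{sec:bounds}, we state both theorems, the second in the stronger form that this argument yields. Appendices~\ref{app:worst} and~\ref{app:haar} contain the complete proofs, which use only elementary linear algebra and probability. Appendix~\ref{app:examples} shows that the new mean-square bound has the best possible constant, and explains how the unitality assumption must be read.

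\section{Related Work}

\subsection{Robustness Bounds for Quantum Classifiers}

For attacks on the input alone, \citet{liao2021} bound the confidence shift by a distance between the clean and perturbed states. \citet[Theorem~2]{dowling2024} apply Chebyshev's inequality to a unitary classifier with a 2-design input, and obtain a bound in terms of the commutator of the attack with the evolved observable. \citet{kananian2025} extend that approach to channels, general measurements and several gates. Theirs is the only earlier proof we know of in that generality, and we keep their model and their use of a second moment. Attacks on the entanglement shared in distributed variational algorithms are studied by \citet{sadhu2026}.

\subsection{Error Bounds in Quantum Simulation}

Changing a circuit one gate at a time is the usual hybrid argument (\citealp{bennett1997}; \citealp[Box~4.1]{nielsen2010}). In Hamiltonian simulation, errors on random inputs are known to be governed by Hilbert--Schmidt norms \citep{zhao2022,yu2024}. Two papers on unitary circuits are closest to ours in method. \citet{feng2025} telescope the error in an observable and bound each term by a commutator, using the Cauchy--Schwarz inequality. \citet{cao2026} use the tracelessness of the error observable to compute its mean square over a 2-design. Our proof combines these ideas and applies them to circuits of channels.

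\subsection{Typicality and Operator Inequalities}

Lemma~\ref{lem:average} is a version, for channels, of the typicality estimate of \citet{sugita2006}, and rests on the same classical moments of a random unit vector. The inequality in (\ref{eq:eigen}) is an elementary form of the Hilbert--Schmidt contractivity of unital maps, which is usually derived from Kadison's inequality or by interpolation \citep{kadison1952,perez2006}. Lemma~\ref{lem:gate} is a special case of known commutator inequalities \citep{stampfli1970,kittaneh2007}, and the device of subtracting a multiple of the identity comes from that literature. We claim none of these tools as new, and we prove each in the form in which it is used.

\section{Preliminaries}

This section fixes notation and recalls the model of \citet{kananian2025}.

\subsection{Channels and Norms}

A channel $\mathcal F$ is a completely positive, trace-preserving linear map. It is \emph{unital} if $\mathcal F(I)=I$. Its adjoint satisfies $\Tr(\mathcal F^\dagger(A)\rho)=\Tr(A\mathcal F(\rho))$ and maps Hermitian operators to Hermitian operators. The symbols $I$ and $\mathcal I$ stand for the identity operator and identity channel on the register at hand.

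We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{op}$ for the trace, Hilbert--Schmidt and operator norms. Each satisfies $\|X^\dagger\|=\|X\|$ and $\|MXN\|\le\|M\|_{op}\|X\|\,\|N\|_{op}$. The diamond distance $\|\mathcal F-\mathcal G\|_\diamond$ is the supremum of $\|(\mathcal I\otimes(\mathcal F-\mathcal G))(\rho)\|_1$ over states $\rho$ of the input together with a reference system. If $T$ is Hermitian and traceless, its positive and negative parts both have trace $\frac12\|T\|_1$, so
\begin{equation}
\tfrac12\|T\|_1=\max_{0\le A\le I}|\Tr(AT)|.
\label{eq:trace}
\end{equation}

\subsection{Classifier and Attack Model}

The classifier receives a $d$-qubit state $\sigma$, appends an ancilla state $\ket a$, applies channels $\mathcal E_1,\dots,\mathcal E_n$ (its \emph{layers}), and measures a POVM $\{\Pi_k\}$. The adversary applies a unitary $\hat U_0$ to the input and a unitary $\hat U_i$ after layer $i$. With $\hat{\mathcal U}_i(\rho)=\hat U_i\rho\hat U_i^\dagger$, the confidences in label $k$ without and with the attack are
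\begin{align*}
y_k(\sigma)&=\Tr\big(\Pi_k\,(\mathcal E_n\circ\cdots\circ\mathcal E_1)(\sigma\otimes\ket a\!\bra a)\big),\\
\hat y_k(\sigma)&=\Tr\big(\Pi_k\,(\hat{\mathcal U}_n\circ\mathcal E_n\circ\cdots\circ\hat{\mathcal U}_1\circ\mathcal E_1)(\hat U_0\sigma\hat U_0^\dagger\otimes\ket a\!\bra a)\big).
\end{align*}
Throughout, $D=2^d$, and $\phi$ ranges over complex numbers of modulus one.

\section{Confidence Shifts Caused by Intermediate Gates}
\label{sec:bounds}

We begin with the worst-case bound, which is Theorem~6.1 of \citet{kananian2025}. Their proof quotes the subadditivity of the diamond distance \citep{watrous2018} and a comparison between diamond and operator distances \citep{haah2023}. The proof in Appendix~\ref{app:worst} quotes neither.

\begin{theorem}
\label{thm:worst}
For arbitrary layers and every input $\sigma$,
\[
|y_k(\sigma)-\hat y_k(\sigma)|\le\frac12\sum_{i=0}^n\|\mathcal I-\hat{\mathcal U}_i\|_\diamond\le\sum_{i=0}^n\min_\phi\|I-\phi\hat U_i\|_{op}.
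\]
\end{theorem}

Their Corollary~6.2 follows from $\|\cdot\|_{op}\le\|\cdot\|_2$.

\begin{corollary}
For arbitrary layers and every input $\sigma$, $|y_k(\sigma)-\hat y_k(\sigma)|\le\sum_{i=0}^n\min_\phi\|I-\phi\hat U_i\|_2$.
\end{corollary}

For the probabilistic bound, \citet{kananian2025} assume that there are no ancillas and that the circuit is unital. We take this to mean that every layer is unital, which is what their proof uses. If only the composition of all the layers is unital, their bound can fail (Appendix~\ref{app:unital}).

\begin{theorem}
\label{thm:haar}
Suppose that there are no ancillas and that every layer is unital. Let $\sigma=W\ket0\!\bra0W^\dagger$, where $W$ is Haar-random or drawn from a unitary 2-design, and put $S=\sum_{i=0}^n\min_\phi\|I-\phi\hat U_i\|_2$. Then
\begin{equation}
\mathbb E\big[(y_k(\sigma)-\hat y_k(\sigma))^2\big]\le\frac{\|\Pi_k\|_{op}^2\,S^2}{D(D+1)}.
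\label{eq:meansquare}
\end{equation}
Consequently, for every $\delta>0$,
\begin{equation}
\Pr\big\{|y_k(\sigma)-\hat y_k(\sigma)|\ge\delta\big\}
\le\frac{\|\Pi_k\|_{op}^2\,S^2}{D(D+1)\delta^2}
\le\frac{4\|\Pi_k\|_2^2\big(\sum_{i=0}^n\|I-\hat U_i\|_2\big)^2}{D(D+1)\delta^2}.
\label{eq:tail}
\end{equation}
\end{theorem}

The proof appears in Appendix~\ref{app:haar}. The outer inequality in (\ref{eq:tail}) is exactly Theorem~6.3 of \citet{kananian2025}. When $\Pi_k$ is a projector of rank $r$, the middle expression is smaller than theirs by a factor of at least $4r$, which is $2D$ for a one-qubit readout. The gain arises because the part of the circuit that follows a gate enters our proof only through an operator norm.

\section{Conclusions}

Both robustness bounds for partitioned classifiers come from one decomposition of the confidence shift into traceless observables. Estimating these observables in the operator norm gives the worst-case bound, and estimating them in the Hilbert--Schmidt norm gives the probabilistic one. Like the original, our probabilistic bound depends on the input being drawn from a 2-design, and gives no guarantee for structured inputs such as encoded images. The decomposition itself holds for every input, so it may be a useful starting point for such data.

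\newpage
\appendix

\section{Proof of Theorem~\ref{thm:worst}}
\label{app:worst}

The two lemmata below serve both theorems. Let $\rho_0=\sigma\otimes\ket a\!\bra a$ and $\rho_i=\mathcal E_i(\rho_{i-1})$ be the states of the \emph{unattacked} circuit. When $\hat U_0$ acts on the whole register, it is extended by the identity on the ancillas.

\begin{lemma}[One term per gate]
\label{lem:hybrid}
There are operators $0\le A_i\le\|\Pi_k\|_{op}I$, not depending on $\sigma$, such that
\[
y_k(\sigma)-\hat y_k(\sigma)=\sum_{i=0}^n\Tr(B_i\rho_i),\qquad B_i:=A_i-\hat U_i^\dagger A_i\hat U_i .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_i$ be the channel formed by the part of the attacked circuit strictly after $\hat U_i$, with $\mathcal G_n=\mathcal I$, and set $A_i=\mathcal G_i^\dagger(\Pi_k)$. For every state $\rho$, the number $\Tr(A_i\rho)=\Tr(\Pi_k\mathcal G_i(\rho))$ lies in $[0,\|\Pi_k\|_{op}]$, which gives the bounds on $A_i$. Now delete the adversarial gates in the order $\hat U_0,\dots,\hat U_n$. Deleting $\hat U_i$ changes the probability of label $k$ from $\Tr(A_i\hat U_i\rho_i\hat U_i^\dagger)$ to $\Tr(A_i\rho_i)$, that is, by $\Tr(B_i\rho_i)$. These changes add up to $y_k(\sigma)-\hat y_k(\sigma)$.
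\end{proof}

\begin{lemma}[Size of one term]
\label{lem:gate}
If $0\le A\le cI$ and $U$ is unitary, then $\|A-U^\dagger AU\|\le c\min_\phi\|I-\phi U\|$, in both the operator norm and the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
Put $V=\phi U$ and $C=A-\frac c2I$, so that $\|C\|_{op}\le\frac c2$. Then
\[
A-U^\dagger AU=C-V^\dagger CV=(I-V)^\dagger C+V^\dagger C\,(I-V),
\]
and each of the last two terms has norm at most $\frac c2\|I-V\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Since $0\le A_i\le I$, (\ref{eq:trace}) gives
\[
|\Tr(B_i\rho_i)|=\big|\Tr\big(A_i(\rho_i-\hat U_i\rho_i\hat U_i^\dagger)\big)\big|
\le\tfrac12\|\rho_i-\hat U_i\rho_i\hat U_i^\dagger\|_1\le\tfrac12\|\mathcal I-\hat{\mathcal U}_i\|_\diamond,
\]
where for $i=0$ the ancillas play the role of the reference system. Summing over $i$ proves the first inequality. For the second, let $\rho$ be any state that includes a reference system, and put $U=I\otimes\hat U_i$. By (\ref{eq:trace}) and Lemma~\ref{lem:gate},
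\[
\tfrac12\|\rho-U\rho U^\dagger\|_1=\max_{0\le A\le I}\big|\Tr\big((A-U^\dagger AU)\rho\big)\big|
\le\min_\phi\|I-\phi U\|_{op}=\min_\phi\|I-\phi\hat U_i\|_{op}.
\]
Take the supremum over $\rho$ and sum over $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:haar}}
\label{app:haar}

It remains to average a single term of Lemma~\ref{lem:hybrid}.

\begin{lemma}[Mean square of one term]
\label{lem:average}
Let $\sigma$ be as in Theorem~\ref{thm:haar}, let $\mathcal F$ be a unital channel, and let $B$ be Hermitian and traceless. Then
\[
\mathbb E\big[(\Tr(B\mathcal F(\sigma)))^2\big]\le\frac{\|B\|_2^2}{D(D+1)}.
\]
\end{lemma}

\begin{proof}
Diagonalize $\mathcal F^\dagger(B)=\sum_{j=1}^D\lambda_j\ket{e_j}\!\bra{e_j}$ in an orthonormal basis. The states $\tau_j=\mathcal F(\ket{e_j}\!\bra{e_j})$ satisfy $\lambda_j=\Tr(B\tau_j)$ and, by unitality, $\sum_j\tau_j=I$. The variance of $B$ in the state $\tau_j$ is nonnegative, so $\lambda_j^2\le\Tr(B^2\tau_j)$. Summing over $j$,
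\begin{equation}
\sum_j\lambda_j=\Tr B=0,\qquad\sum_j\lambda_j^2\le\Tr(B^2)=\|B\|_2^2.
\label{eq:eigen}
\end{equation}
Next, $\Tr(B\mathcal F(\sigma))=\sum_j\lambda_jp_j$, where the probabilities $p_j=\bra{e_j}\sigma\ket{e_j}$ have the moments
\begin{equation}
\mathbb E[p_jp_l]=\frac{1+\mathbf 1_{j=l}}{D(D+1)}.
\label{eq:moments}
\end{equation}
To check (\ref{eq:moments}), generate the Haar-random vector as $g/\|g\|$, where $g$ has independent standard complex Gaussian coordinates in the basis $(e_j)$. The length and direction of $g$ are independent, so $\mathbb E[\|g\|^4]\,\mathbb E[p_jp_l]=\mathbb E[|g_j|^2|g_l|^2]=1+\mathbf 1_{j=l}$. Summing over $j$ and $l$ shows that $\mathbb E[\|g\|^4]=D(D+1)$. A 2-design has the same moments by definition, as $p_jp_l$ has degree two in $W$ and in $\overline W$.

By (\ref{eq:eigen}) and (\ref{eq:moments}),
\[
\mathbb E\Big[\Big(\sum_j\lambda_jp_j\Big)^2\Big]=\frac{\big(\sum_j\lambda_j\big)^2+\sum_j\lambda_j^2}{D(D+1)}\le\frac{\|B\|_2^2}{D(D+1)}.\qedhere
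\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Each $B_i=A_i-\hat U_i^\dagger A_i\hat U_i$ is Hermitian and traceless, and each map $\sigma\mapsto\rho_i$ is a unital channel. Apply Lemma~\ref{lem:hybrid} with the triangle inequality in $L^2$, then Lemma~\ref{lem:average}, then Lemma~\ref{lem:gate}:
\[
\sqrt{\mathbb E\big[(y_k(\sigma)-\hat y_k(\sigma))^2\big]}
\le\sum_{i=0}^n\sqrt{\mathbb E\big[(\Tr(B_i\rho_i))^2\big]}
\le\sum_{i=0}^n\frac{\|B_i\|_2}{\sqrt{D(D+1)}}
\le\frac{\|\Pi_k\|_{op}\,S}{\sqrt{D(D+1)}}.
\]
This is (\ref{eq:meansquare}). Markov's inequality for the squared shift gives the first inequality in (\ref{eq:tail}). The second follows from $\|\Pi_k\|_{op}\le\|\Pi_k\|_2$ and the choice $\phi=1$.
\end{proof}

\section{Two Examples}
\label{app:examples}

Neither example is needed for the proofs above.

\subsection{Tightness of the Mean-Square Bound}

Let every layer be the identity, let $\Pi_k=\ket0\!\bra0\otimes I$ read the first qubit, and let every $\hat U_i$ be $e^{-\mathrm i\theta Y}\otimes I$, where $Y$ is the Pauli matrix. Together the gates rotate the first qubit through the angle $(n+1)\theta$. The shift is thus $\Tr(B\sigma)$ for a traceless Hermitian $B$ with eigenvalues $\pm\sin((n+1)\theta)$, and by (\ref{eq:moments}) its mean square is $\sin^2((n+1)\theta)/(D+1)$. Since $\|I-\hat U_i\|_2\le\sqrt D\,|\theta|$, the right side of (\ref{eq:meansquare}) is at most $(n+1)^2\theta^2/(D+1)$. The ratio of these two quantities tends to $1$ as $\theta\to0$. Hence the constant in (\ref{eq:meansquare}) cannot be lowered for any $d$ or $n$.

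\subsection{Unitality of the Whole Circuit Is Not Enough}
\label{app:unital}

Take $D=8$, with basis $\ket0,\dots,\ket7$, and put $\Pi_k=P=\ket0\!\bra0$. Consider the two layers
\[
\mathcal E_1(\rho)=\Tr(\rho)\,P,\qquad\mathcal E_2(\rho)=\Tr(P\rho)\,\frac I8+\Tr((I-P)\rho)\,P.
\]
Their composition $\rho\mapsto\Tr(\rho)I/8$ is unital. Let $\hat U_0=\hat U_2=I$, and let $\hat U_1$ exchange $\ket0$ and $\ket1$ while fixing the other basis vectors, so that $\|I-\hat U_1\|_2=2$. Every input has $y_k(\sigma)=1/8$ and $\hat y_k(\sigma)=1$. For $\delta=1/2$, the probability in (\ref{eq:tail}) is therefore $1$, while the rightmost expression equals $8/9$. The unitality assumption, both in Theorem~\ref{thm:haar} and in the original statement, must accordingly be understood layer by layer.

\end{document}
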